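# Inequality Aversion Determines the Relaxation Gap in Heterogeneous Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weakly coupled Markov decision processes in which $N$ different sub-MDPs share hard per-period budgets and the objective is a generalized Gini function of their long-run expected rewards. For identical sub-MDPs, the Gini weights are known to be irrelevant. We show that under heterogeneity they determine the accuracy of the polynomial-size linear relaxation, and that fairness improves it. For weights $w_n\propto e^{-\alpha n/N}$, the relaxation gap is $\exp(-\Theta(\alpha^2N))$ for $\alpha$ ranging from order $\sqrt{\log N/N}$ to a constant. For utilitarian weights it is $1/N$, up to a logarithm. The upper bound also covers the max-min and classical Gini objectives, holds for every individual sub-MDP, and is attained by a polynomial-time policy. These results hold for every restless bandit after a small random perturbation, at all but a small fraction of the binding budgets. They require no indexability, non-degeneracy, local stability or global attractor assumption. We prove the same exponential rate for any fixed number of actions and resources, when transition probabilities are positive, rewards carry Gaussian noise, and each resource is either scarce or abundant.

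## 1 INTRODUCTION

Maintenance crews, health workers and communication channels are allocated repeatedly among stakeholders whose condition depends on the service they receive. Weakly coupled Markov decision processes (WCMDPs) describe such systems by $N$ sub-MDPs that interact only through per-period budgets (Hawkins, 2003; Adelman and Mersereau, 2008). Maximizing total reward can neglect some stakeholders indefinitely. Tu et al. (2024) therefore replace the total by the generalized Gini function (GGF) of Weymark (1981).

Their exact linear program (LP) has size exponential in $N$. They avoid it for identical sub-MDPs by showing that one utilitarian-optimal policy is optimal for all Gini weights. This leaves open the case in which the weights matter, where stakeholders differ. One might expect the nonlinear objective to make this case harder to approximate than its utilitarian counterpart. We find the opposite.

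A linear objective selects a vertex of the usual relaxation, where almost every sub-MDP follows a deterministic policy. Demand then fluctuates by order $\sqrt N$, and correcting it costs reward. An inequality-averse planner stops many stakeholders partway between two policies, because their priority falls as they overtake others. These stakeholders randomize, and their lotteries can absorb fluctuations without changing anyone's expected reward. We show that aversion $\alpha$ creates order $\alpha N$ such stakeholders. A loss then requires a fluctuation of order $\alpha N$, which has probability $\exp(-\Theta(\alpha^2N))$.

**Contributions** *Theoretically*, we prove upper and lower bounds with matching exponents, for restless bandits (Theorem 3.2) and for multi-action, multi-resource WCMDPs (Theorem 3.5). They locate the transition from polynomial to superpolynomial accuracy at $\alpha\approx N^{-1/2}$. The required randomization is derived from the objective rather than assumed. *Methodologically*, we give a policy that always respects the budgets and reproduces each stakeholder's relaxed state-action distribution up to an exponentially small error (Theorem 4.2).

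Besides Tu et al. (2024), two lines of work are closest to ours. For fully heterogeneous average-reward WCMDPs, the best guarantee we know is the utilitarian $O(N^{-1/2})$ gap of Zhang et al. (2025). For identical arms, Gast et al. (2023) and Hong et al. (2024) obtain exponential gaps under non-degeneracy and stability conditions, and Hong et al. (2026) obtain $O(1/N)$ with several resources. Hong et al. (2024) also prove an $\Omega(N^{-1/2})$ relaxation gap for a class of locally unstable instances. Our results show that heterogeneity and inequality aversion together remove the need for these conditions. Appendix A discusses further work and the origins of our tools.

## 2 BACKGROUND

We describe the model, quantify inequality aversion, and state the relaxation.

**Notation** Let $[N]=\{1,\dots,N\}$. Distributions are row vectors, and $\mathbf e_k$ is the $k$-th unit row vector. We write $|\cdot|$ for the sum of absolute entries and $\operatorname{sp}(f)=\max f-\min f$. Positive constants $c,C$ may change between occurrences. They depend on the fixed model parameters, but not on $N$, $\alpha$, the weights or the budgets.

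### 2.1 The Heterogeneous WCMDP

The sub-MDPs have $S\ge2$ states and a finite action set. Sub-MDP $n$ has its own reward $r_n(s,a)$ and kernel $p_n$, with
$$p_n(s'\mid s,a)\ge\delta\qquad\text{for a fixed }\delta\in(0,1/S).$$
Transitions are independent given the current states and actions. Action $a$ consumes $d(a)\in\{0,\dots,D\}^K$, and the idle action $0$ consumes nothing. We regard $d$ as a matrix with rows indexed by $(s,a)$.

A policy may be randomized and history-dependent. It is *feasible* if $\sum_nd(a_{t,n})\le b$ in every period, where $b$ is an integer vector. Its value for stakeholder $n$ is
$$V_n^\pi=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r_n(s_{t,n},a_{t,n}).$$
A *restless bandit* has $K=1$, actions $\{0,1\}$ and $d(a)=a$. We also call sub-MDPs *arms*.

### 2.2 Inequality Aversion

For weights $w_1\ge\dots\ge w_N\ge0$ summing to one, $\mathrm{GGF}_w[v]=\sum_nw_nv_{(n)}$, where $v_{(1)}\le\dots\le v_{(N)}$ are the sorted entries of $v$.

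**Definition 2.1 (Averse and Mild Weights).** The weights are *$\alpha$-averse* if $w_{n+1}\le e^{-\alpha/N}w_n$ for all $n<N$. They are *$\alpha$-mild* if $w_1\le e^\alpha w_N$.

For $N\ge2$, the max-min weights, the classical Gini weights $(2(N-n)+1)/N^2$, and the weights $w_n\propto2^{-n}$ used by Tu et al. (2024) are all 1-averse. Utilitarian weights are $\alpha$-mild for every $\alpha\ge0$. The weights $w_n\propto e^{-\alpha n/N}$ have both properties.

### 2.3 The Relaxation and Its Gap

Let $Y_n$ be the polytope of stationary state-action distributions of arm $n$. Its vertices correspond to deterministic policies (Puterman, 1994), and each of its points gives every state mass at least $\delta$. Imposing the budgets only on average, as in Whittle (1988), gives
$$\mathrm{REL}_w(b)=\max\Big\{\mathrm{GGF}_w[(y_nr_n)_n]:\ y_n\in Y_n,\ \sum_ny_nd\le b\Big\}.\tag{1}$$
With the linearization of the GGF used by Tu et al. (2024), this is an LP of polynomial size.

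Under any feasible policy, the time-averaged state-action laws converge along a subsequence to a feasible point $\bar y$ of (1), with $V_n^\pi\le\bar y_nr_n$. Hence
$$\mathrm{Gap}_w(b):=\mathrm{REL}_w(b)-\sup_{\pi\text{ feasible}}\mathrm{GGF}_w[V^\pi]\ge0.$$
All our bounds hold for every initial state.

Let $y$ be optimal in (1), and call $v_n=y_nr_n$ the *level* of arm $n$. Convex duality gives prices $\lambda\in\mathbb R_+^K$ and a supergradient $\omega$ of the GGF at $v$ such that
$$\lambda\cdot\Big(b-\sum_ny_nd\Big)=0,\qquad y_n\in\arg\max_{y'\in Y_n}y'(\omega_nr_n-d\lambda).\tag{2}$$
The vector $\omega$ is a convex combination of rearrangements of $w$ that are ordered oppositely to $v$. Thus $\mathrm{GGF}_w[v']\le\omega\cdot v'$ for all $v'$, with equality at $v$, and
$$w_{\#\{j:\,v_j\le v_n\}}\le\omega_n\le w_{1+\#\{j:\,v_j<v_n\}}.\tag{3}$$

Our upper bounds establish the following individual guarantee.

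**Definition 2.2 (Implementability).** A point $y$ is *implementable with error $\eta$* if some feasible policy has the following property. For every initial state and all $n,t$, the law of $(s_{t,n},a_{t,n})$ is within $(1-\delta)^t+\eta$ of $y_n$ in total variation.

For an optimal $y$, this gives $V_n^\pi\ge v_n-\eta\operatorname{sp}(r_n)$ for every $n$. Therefore $\mathrm{Gap}_w(b)\le\eta\max_n\operatorname{sp}(r_n)$.

## 3 THE RELAXATION GAP UNDER HETEROGENEOUS SUB-MDPS

Section 3.1 treats restless bandits, and Section 3.2 treats several actions and resources. The proofs are in Appendix C.

### 3.1 Smoothed Restless Bandits

**Definition 3.1 (Smoothed Population).** Let $\Theta$ be the set of restless arms $(p,r)$ with $p\ge\delta$ and rewards in $[0,1]$. A population is *$\Phi$-smoothed* if its arms are independent and each has a density at most $\Phi$ relative to the uniform distribution on $\Theta$.

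An adversary may choose a different density for each arm. For example, take any instance with rewards in $[0,1]$, including a symmetric or locally unstable one. Replace each $r$ by $(1-\varsigma)r+\varsigma\tilde r$ and each $p$ by $(1-\varsigma)p+\varsigma(\tilde p+1/S)/2$, with independent uniformly random rewards $\tilde r$ and kernels $\tilde p$. The result is smoothed, with $\delta$ and $\Phi$ depending only on $\varsigma$ and $S$.

Let $b_w$ be the smallest real budget at which $\mathrm{REL}_w$ is maximal.

**Theorem 3.2 (Aversion Determines the Gap).** Fix $S,\delta,\Phi$ and $\varepsilon\in(0,1)$. There are $c,C,\alpha_0>0$ such that, for every $N$ and $\alpha\in[N^{-1/2},1]$, a $\Phi$-smoothed population has the following properties with probability at least $1-Ce^{-c\alpha N}$.

(a) For every $\alpha$-averse $w$ and all but $\varepsilon N$ budgets $b\in\{0,\dots,N\}$, an optimal solution of (1) is implementable with error $CNe^{-c\alpha^2N}$. In particular,
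$$\mathrm{Gap}_w(b)\le CNe^{-c\alpha^2N}.$$
The policy is computed from polynomial-size LPs and a matching. It uses $O(N\log N)$ arithmetic and sampling operations per period.

(b) If $\alpha\le\alpha_0$, then for every $\alpha$-mild $w$ and all but $\varepsilon N$ integer budgets $0\le b<b_w$,
$$\mathrm{Gap}_w(b)\ge c\alpha^2e^{-C\alpha^2N}.$$

The event is the same for all weights, while the exceptional budgets may depend on them. Combining the two parts identifies the rate.

**Corollary 3.3 (Sharp Rates).** Each of the following holds with probability at least $1-Ce^{-c\sqrt N}$, for all but $\varepsilon N$ budgets below $b_w$.

1. If $w_n\propto e^{-\alpha n/N}$ and $C\sqrt{\log N/N}\le\alpha\le\alpha_0$, then
$$e^{-C\alpha^2N}\le\mathrm{Gap}_w(b)\le e^{-c\alpha^2N}.$$
2. If $w$ is utilitarian, then
$$c/N\le\mathrm{Gap}_w(b)\le C\log N/N.$$

The last upper bound reverses the direction of the utilitarian reduction. We attain it by solving a slightly inequality-averse problem.

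Implementability also controls the discounted criterion, on whose scale values are of order $1/(1-\gamma)$.

**Corollary 3.4 (Discounted Rewards).** For every discount factor $\gamma<1$ and every initial distribution, the policy of Theorem 3.2(a) is within
$$\frac2\delta+\frac{CNe^{-c\alpha^2N}}{1-\gamma}$$
of the optimal GGF of expected total discounted rewards.

### 3.2 Multiple Actions and Resources

Now let the kernels $p_n\ge\delta$ be arbitrary, and possibly identical. Assume that each resource $k$ has an action $a_k$ with $d(a_k)=\mathbf e_k$. Start from arbitrary rewards in $[0,1]$ and add independent $\mathcal N(0,\varsigma^2)$ noise to every entry.

Given a solution of (2) with positive weights, call resource $k$ *abundant* if its slack is at least $\varepsilon N$. Call it *scarce* if its effective price $\lambda_k/\omega_n$ is at least $\varepsilon$ for at least $\varepsilon N$ arms.

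**Theorem 3.5 (General WCMDPs).** Fix the state and action sets, $d$, $\delta$, $\varsigma>0$ and $\varepsilon\in(0,1)$. There are $c,C,\alpha_0>0$ such that the following holds for each $\alpha\in[N^{-1/2},1]$ with probability at least $1-Ce^{-c\alpha N}$. Take any positive weights, any integer budgets $\varepsilon N\le b_k\le DN$, and any optimal solution of (1) at which every resource is scarce or abundant.

(a) If $w$ is $\alpha$-averse, the solution is implementable with error $CNe^{-c\alpha^2N}$, and $\mathrm{Gap}_w(b)\le CN^2e^{-c\alpha^2N}$.

(b) If $w$ is $\alpha$-mild, $\alpha\le\alpha_0$ and some resource is scarce, then $\mathrm{Gap}_w(b)\ge c\alpha^2e^{-C\alpha^2N}$.

The condition on resources is strict complementarity with a margin, and it can be read from the LP solution. Unlike Theorem 3.2, this theorem uses the full support of the noise.

## 4 A BUDGET-BALANCING POLICY

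We identify a deterministic property that makes a relaxed solution implementable, and then describe the policy.

### 4.1 Flexible Solutions

A point $y_n\in Y_n$ defines a policy $\pi_n(a\mid s)\propto y_n(s,a)$ and a transition matrix on state-action pairs,
$$P_n((s,a),(s',a'))=p_n(s'\mid s,a)\,\pi_n(a'\mid s').$$
We have $y_nP_n=y_n$, and $|\zeta P_n|\le(1-\delta)|\zeta|$ whenever the entries of $\zeta$ sum to zero.

A *pivot* is an arm with a designated state $s_n^*$ and two designated actions $a_n^-,a_n^+$. Let $\chi_n$ be the indicator of $(s_n^*,a_n^+)$ minus that of $(s_n^*,a_n^-)$. The effect of exchanging these actions on present and future consumption is the *response*
$$G_n(z)=\sum_{j\ge0}z^j\chi_nP_n^jd.$$
For power series we use the submultiplicative norm $\|F\|=\sum_j(1+j)|F_j|$.

**Definition 4.1 (Flexibility).** A point $y$ with $\sum_ny_nd=b$ is *$(m,B)$-flexible* if there are pivots with $y_n(s_n^*,a_n^\pm)\ge1/B$ such that:

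1. **(Immediate Control)** For every $k$, at least $2m$ pivots have $\chi_nd=\mathbf e_k$.
2. **(Delayed Control)** There are column-vector power series $F_n$, one per pivot, with $\|F_n\|\le B/m$ and $\sum_nF_nG_n=I_K$.

The second condition allows corrections to cancel their own later effects. It replaces local stability. A single response may vanish inside the unit disk and have no bounded inverse, while two responses without a common zero can still be inverted jointly.

**Theorem 4.2 (Implementation).** An $(m,B)$-flexible point is implementable with error $CNe^{-cm^2/N}$, where $c,C$ depend only on $\delta,D,K,B$.

### 4.2 The Policy

The policy maintains a virtual system, which proceeds in runs. The first run starts at time 0. Let $X_{n,t}$ be the indicator vector of the virtual state-action pair, let $x_{n,t}$ be its target distribution, and put $\zeta_{n,t}=X_{n,t}-x_{n,t}$.

In a run started at $t_0$, set $x_{n,t_0}=y_n$ and $W_{t_0}=0$. For $t>t_0$, set
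$$W_t=\sum_{j=1}^{t-t_0}\sum_n\zeta_{n,t-j}P_n^jd,\qquad \xi_{n,t}=-\sum_{j=0}^{t-t_0}W_{t-j}F_{n,j},\qquad x_{n,t}=X_{n,t-1}P_n+\xi_{n,t}\chi_n.\tag{4}$$
Here $W_t$ is the excess demand caused by past noise. The correction $\xi_{n,t}$ is zero for non-pivots and at $t=t_0$. Put $\eta_0=\delta^2/(4B^2)$.

**Algorithm 1: One period of the budget-balancing policy**

1. If a run starts, draw the virtual states independently from the state marginals of the $y_n$. Otherwise, let $s,\hat s,a$ be an arm's previous real state, virtual state and action. Draw its new virtual state, given the observed real state, from a maximal coupling of $p_n(\cdot\mid s,a)$ and $p_n(\cdot\mid\hat s,a)$. Do this independently across arms.
2. Choose virtual actions by balanced sampling (Lemma B.1), with targets $x_{n,t}$.
3. Declare success if these actions consume exactly $b$ and
$$\Big|\sum_n\zeta_{n,t}P_n^jd\Big|\le\eta_0m(1-\delta/2)^j\quad\text{for all }j\ge1.\tag{5}$$
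4. On success, play the virtual actions. Otherwise, idle all arms and start a new run in the next period.

The policy is feasible by construction. Condition (5) holds automatically beyond $O(\log N)$ lags. In our applications the $F_n$ are rational functions of bounded degree, so (4) can be updated recursively in $O(N)$ operations. Theorem 4.2 is proved in Appendix B.

## 5 CONCLUSION

In perturbed heterogeneous WCMDPs, inequality aversion supplies the randomization needed to meet hard budgets almost without loss. We determined the resulting gap up to constants in the exponent and attained it with a guarantee for every stakeholder. The constants are not optimized, and they deteriorate as the perturbation shrinks or the state space grows. The sharp rates concern long-run average rewards. Their counterpart for a fixed discount factor, where the initial transient matters, remains open.

## References

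Adelman, D. and Mersereau, A. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*.

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall.

Balseiro, S. and Xia, S. (2022). Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447.

Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *J. Computer and System Sciences*.

Gast, N., Gaujal, B. and Yan, C. (2023). Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*.

Hawkins, J. (2003). *A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications*. PhD thesis, MIT.

Herlihy, C., Prins, A., Srinivasan, A. and Dickerson, J. (2023). Planning to fairly allocate: Probabilistic fairness in the restless bandit setting. *KDD*.

Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.

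Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2024). Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

Miyoshi, M. and Kaneda, Y. (1988). Inverse filtering of room acoustics. *IEEE Trans. Acoustics, Speech, and Signal Processing*.

Narasimha, D. and Gast, N. (2025). Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

Puterman, M. (1994). *Markov Decision Processes*. Wiley.

Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM*.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research*.

Tu, X., Adulyasak, Y., Akbarzadeh, N. and Delage, E. (2024). Fair resource allocation in weakly coupled Markov decision processes. arXiv:2411.09804.

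Tu, X., Adulyasak, Y. and Delage, E. (2026). Fair policy optimization in major-minor weakly coupled Markov decision processes. arXiv:2609.36174.

Wang, S., Xiong, G. and Li, J. (2024). Online restless multi-armed bandits with long-term fairness constraints. *AAAI*.

Weymark, J. (1981). Generalized Gini inequality indices. *Mathematical Social Sciences*.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *J. Applied Probability*.

Zamir, N. and Hou, I-H. (2026). Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning. arXiv:2604.04101.

Zhang, X., Hong, Y. and Wang, W. (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

## A RELATED WORK

**Fairness in sequential allocation** Tu et al. (2026) extend the symmetric reduction to a platform with homogeneous participants. Herlihy et al. (2023), Wang et al. (2024) and Zamir and Hou (2026) impose individual constraints on restless arms. Balseiro and Xia (2022) show that the welfare function affects the regret of fluid policies when allocating independently arriving items. Our welfare applies to expected rewards, and allocations change future states.

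**Asymptotic optimality** Narasimha and Gast (2025) study model predictive control for heterogeneous utilitarian bandits. The observation that locally linear control lets fluctuations cancel in expectation is due to Gast et al. (2023). Coupling real arms to virtual ones follows Hong et al. (2023).

**Other tools** The bounded-density model comes from smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2004). Bounds on the number of randomizations in constrained MDPs are classical (Altman, 1999). Lemma C.1 uses the lattice argument of Topkis (1978). Joint inversion of filters by a Bézout identity is standard in signal processing (Miyoshi and Kaneda, 1988).

## B PROOFS OF SECTION 4

Theorem 4.2 is trivial for $m<\sqrt N$ after enlarging $C$, so assume $m\ge\sqrt N$. We write $\epsilon_0$ for a quantity of the form $Ce^{-cm^2/N}$ and set
$$\kappa=\min\{\delta/(2B),\ \eta_0/(12K^2D)\}.$$

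### B.1 Balancing One Period

**Lemma B.1 (Balanced Sampling).** Let $x_n$ be state-action distributions with $\sum_nx_nd=b$ and $x_n(s_n^*,a_n^\pm)\ge\kappa$ for all pivots. Suppose the states are drawn independently from their marginals. Actions can be chosen so that:

1. total consumption is $b$ with probability at least $1-\epsilon_0$;
2. the law of the $n$-th pair is within $\epsilon_0$ of $x_n$ in $|\cdot|$;
3. the pairs agree with independent samples from the $x_n$, except that at most $6K\kappa m$ pivots exchange $a_n^-$ and $a_n^+$.

**Proof.** Split the arms into two groups, so that group $i\in\{1,2\}$ contains, for each $k$, a set $T_{ik}$ of $m$ pivots with $\chi_nd=\mathbf e_k$. Draw provisional actions independently, so that the pairs have laws $x_n$.

If $n\in T_{ik}$ has provisional pair $(s_n^*,a_n^\pm)$, mark it with probability $\kappa/x_n(s_n^*,a_n^\pm)$. It is thus marked with probability $2\kappa$, and given a mark its two actions are equally likely. Define its nominal consumption as $d(a_n^-)+\mathbf e_k/2$ if marked. For all unmarked arms, nominal consumption is provisional consumption. In either case its unconditional mean is $x_nd$.

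Let $Z_i\in\mathbb R^K$ be the nominal consumption of group $i$ minus its mean, and let $R_{ik}$ count the marks in $T_{ik}$. By Hoeffding's inequality, each event
$$\mathcal E_i=\{\kappa m\le R_{ik}\le3\kappa m\ \text{ and }\ |Z_{ik}|\le\kappa m/2\ \text{ for all }k\}$$
fails with probability at most $\epsilon_0$. Outside $\mathcal E_1\cap\mathcal E_2$, keep the provisional actions. On that event, put
$$M_{ik}=R_{ik}/2-Z_{3-i,k}\in[0,R_{ik}].$$
Giving $a_n^+$ to $M_{ik}$ marked arms of $T_{ik}$, and $a_n^-$ to the other marked arms, makes total consumption exactly $b$. In particular, $M_{1k}+M_{2k}$ is an integer. Round $M_{1k}$ without bias to an adjacent integer, round $M_{2k}$ to preserve the sum, and choose the recipients uniformly. This proves claims 1 and 3.

The two groups are independent. For $n\in T_{1k}$, the probability of $(s_n^*,a_n^+)$ therefore changes by
$$-\mathbb E\Big[\frac{\mathbb I\{n\text{ marked}\}\,\mathbb I_{\mathcal E_1}}{R_{1k}}\Big]\,\mathbb E[Z_{2k}\mathbb I_{\mathcal E_2}].$$
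The first expectation is at most $2/m$. Since $\mathbb EZ_{2k}=0$, Cauchy–Schwarz bounds the second in absolute value by $D\sqrt{N\,\mathbb P(\mathcal E_2^c)}$. As $m\ge\sqrt N$, this gives claim 2. The other group is symmetric. $\square$

### B.2 Proof of Theorem 4.2

*The targets are valid.* Within a run, (5) gives $|W_t|\le2\eta_0m/\delta$, so $|\xi_{n,t}|\le\delta/(2B)$. Both designated entries of $X_{n,t-1}P_n$ are at least $\delta/B$. Hence $x_{n,t}$ is a distribution whose designated entries are at least $\kappa$. The correction leaves its state marginal unchanged. Given the past, the virtual states are therefore independent with the required marginals.

Unrolling (4) gives
$$x_{n,t}-y_n=\sum_{j=1}^{t-t_0}\zeta_{n,t-j}P_n^j+\sum_{j=0}^{t-t_0}\xi_{n,t-j}\chi_nP_n^j.\tag{6}$$
Multiply by $d$ and sum over $n$. The first term gives $W_t$. The second gives $-W_t$, because $\sum_nF_nG_n=I_K$. Thus $\sum_nx_{n,t}d=b$, and Lemma B.1 applies in every period.

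*Failures are rare.* Exchanged actions contribute at most
$$6K^2D\kappa m(1-\delta)^j\le\tfrac12\eta_0m(1-\delta)^j$$
to the left side of (5). Each coordinate of the remainder is a sum of $N$ conditionally independent centered terms bounded by $D(1-\delta)^j$. By Hoeffding's inequality, (5) fails with conditional probability at most
$$\sum_{j\ge1}2K\exp\Big(-\frac{cm^2}{N}\Big(\frac{1-\delta/2}{1-\delta}\Big)^{2j}\Big)\le\epsilon_0.$$
Together with Lemma B.1, each period fails with conditional probability at most $\epsilon_0$.

*The targets are almost unbiased.* Let $I_{t,j}$ indicate success in all of the periods $t-j,\dots,t-1$. Substituting (4) into (6) gives
$$x_{n,t}-y_n=\sum_{j=1}^tI_{t,j}\sum_i\zeta_{i,t-j}L_{i,n,j}.$$
The deterministic matrices $L_{i,n,j}$ are the coefficients of
$$\mathbb I\{i=n\}\sum_{j\ge1}z^jP_n^j-\Big(\sum_{j\ge1}z^jP_i^jd\Big)F_n(z)\,\chi_n\sum_{j\ge0}z^jP_n^j,$$
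with the second term omitted for non-pivots. As operators on zero-sum vectors, they satisfy $\sum_j(1+j)\|L_{i,n,j}\|_{\rm op}\le C$. Lemma B.1 and the failure bound give
$$|\mathbb E[I_{t,j}\zeta_{i,t-j}]|\le|\mathbb E\zeta_{i,t-j}|+2\,\mathbb P(I_{t,j}=0)\le(1+2j)\epsilon_0.$$
Hence $|\mathbb Ex_{n,t}-y_n|\le CN\epsilon_0$, and the same bound holds for $\mathbb EX_{n,t}$.

*Real arms follow virtual arms.* Let $q_t$ be the probability that the two states of an arm differ. The coupling gives $q_{t+1}\le(1-\delta)q_t+\epsilon_0$, so $q_t\le(1-\delta)^t+\epsilon_0/\delta$. The real and virtual pairs agree whenever the states agree and the period succeeds. This proves the theorem. $\square$

### B.3 Two Sources of Pivots

*Randomization in one state.* Suppose $\pi_n$ randomizes only at $s_n^*$, where it plays $a_n^+$ with probability $\vartheta$ and $a_n^-$ otherwise. Let $P_n^-$ and $G_n^-$ correspond to $\vartheta=0$, and let $p^*$ be the column vector $p_n(s_n^*\mid\cdot)$. Then $P_n=P_n^-+\vartheta p^*\chi_n$, and the Sherman–Morrison formula gives
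$$\beta_nG_n=G_n^-,\qquad\beta_n(z)=1-\vartheta z\chi_n(I-zP_n^-)^{-1}p^*,\qquad\|\beta_n\|\le C.\tag{7}$$

*Slack resources.* Suppose resource $k$ has slack $u\in[\varepsilon N,DN]$. Add $2DN$ simulated arms with uniform transitions. In every state, each takes a unit action for resource $k$ with probability $u/(2DN)$ and otherwise idles. The constraint becomes tight. The added arms are pivots with $G_n=\mathbf e_k$ and designated masses at least $\varepsilon/(2DS)$.

## C PROOFS OF SECTION 3

We assume that $N$ exceeds a constant, since smaller $N$ are covered by enlarging $C$ in the probability bounds. It suffices to obtain an absolute multiple of $\varepsilon N$ exceptional budgets. "With high probability" means with probability at least $1-Ce^{-c\alpha N}$. Since $\alpha N\ge\sqrt N$, this survives a union bound over polynomially many events.

### C.1 Frontiers and a Monotone Solution Path

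For a restless arm, plot the pairs $(yd,yr_n)$ over $y\in Y_n$. Its *frontier* is the strictly increasing part of the upper boundary, starting at the always-idle policy. Let $x_n(v)$ be the consumption at which the frontier reaches level $v$. This function is convex and strictly increasing. Every point of $Y_n$ is dominated by a frontier point, so (1) can be solved over frontiers.

An *edge* is a maximal linear piece of a frontier. We describe it by its lower level, upper level and slope $(\ell,u,\sigma)$. If $\lambda>0$, then (2) gives, for every edge of arm $n$,
$$v_n<u\ \Rightarrow\ \omega_n\sigma\le\lambda,\qquad v_n>\ell\ \Rightarrow\ \omega_n\sigma\ge\lambda.\tag{8}$$

**Lemma C.1 (Monotone Path).** For real $b\in(0,b_w)$ there are optimal levels $v(b)$, nondecreasing in $b$, with $\sum_nx_n(v_n(b))=b$. Moreover, for any Borel sets $A_n\subseteq[0,1]$,
$$\operatorname{Leb}\{b\in(0,b_w):\ x_n(v_n(b))\in A_n\text{ for all }n\}\le\sum_n\operatorname{Leb}(A_n).\tag{9}$$

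**Proof.** Let $\Psi(k)$ be the sum of the $k$ smallest weights. Since $\Psi$ is convex and
$$\mathrm{GGF}_w[v]=\int_0^1\Psi(\#\{n:v_n>t\})\,dt,$$
the GGF is supermodular. Put $\Gamma(v)=\sum_nx_n(v_n)$, and let $\mathcal L(\lambda)$ be the set of maximizers of $\mathrm{GGF}_w-\lambda\Gamma$.

Take $v\in\mathcal L(\lambda)$ and $v'\in\mathcal L(\lambda')$ with $\lambda\ge\lambda'>0$. Replacing them by $v\wedge v'$ and $v\vee v'$ increases the sum of the two objectives by at least $(\lambda-\lambda')(\Gamma(v)-\Gamma(v\wedge v'))\ge0$. Hence each $\mathcal L(\lambda)$ is a compact convex lattice, and $v\le v'$ whenever $\lambda>\lambda'$.

For $b<b_w$, an optimal multiplier $\lambda(b)$ is positive and the budget is tight. The segment from the least to the greatest element of $\mathcal L(\lambda(b))$ therefore contains a point $v(b)$ with $\Gamma=b$, and this point is optimal. Any two such points are comparable, so $v(b)$ is nondecreasing.

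The functions $b\mapsto x_n(v_n(b))$ are nondecreasing and sum to $b$. They are thus Lipschitz, with derivatives summing to one almost everywhere. Integrating over the set in (9) and changing variables proves (9). $\square$

The multiplier and both ends of the segment can be computed by LPs of polynomial size.

### C.2 Typical Edges

**Regular arms** A *switch* is an ordered pair of deterministic policies differing in exactly one state. There are $J=S2^S$ switches.

For almost every arm, each edge is the image of the segment spanned by a switch. Indeed, three vertices of $Y_n$ are affinely independent. If their consumptions are not all equal, collinearity of their images is a nontrivial linear condition on $r_n$. So, almost surely, the face corresponding to an edge has only two vertices. If these differed in two states, the face would also contain a policy combining their actions.

Call an arm *regular* if it has this property, its slopes lie in $[1/\Lambda,\Lambda]$, and distinct slopes differ by more than $1/\Lambda$. Almost every arm is regular for large $\Lambda$. Fix $\Lambda\ge1$ so that irregular arms have uniform measure at most $\varepsilon/\Phi$. With high probability there are at most $2\varepsilon N$ of them. Below, we count only edges of regular arms.

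Fix a kernel and a switch that changes $a$ to $a'$ at $s^*$ and increases consumption. The level $\ell$ has coefficient at least $\delta$ on $r(s^*,a)$ and does not involve $r(s^*,a')$. The slope has coefficient at least $\delta$ on $r(s^*,a')$. For uniform rewards and intervals $I,I'$, it follows that
$$\mathbb P(\sigma\in I')\le\frac{\operatorname{Leb}(I')}{\delta},\qquad\mathbb P(\ell\in I,\ \sigma\in I')\le\frac{\operatorname{Leb}(I)\operatorname{Leb}(I')}{\delta^2}.\tag{10}$$

**Compatible responses** View a switch as a pivot with $a^-=0$ and $a^+=1$, and put
$$q(z)=\det(I-zP^-)/(1-z),\qquad h=qG^-.$$
The polynomial $\det(I-zP^-)G^-=\chi\operatorname{adj}(I-zP^-)d$ vanishes at $1$, because $G^-$ is analytic there. Thus $q$ and $h$ are polynomials of degree less than $2S$, with coefficients polynomial in $p$. Also $h(0)=1$, and $h\equiv1$ for the uniform kernel.

Call $h,h'$, and their edges, *$B_0$-compatible* if there are polynomials $f,f'$ of degree less than $2S$ with
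$$\|f\|,\|f'\|<B_0,\qquad\|fh+f'h'-1\|<1/2.$$
This condition is open and can be tested by a constant-size LP.

Let $\psi(B_0)$ be the supremum, over all such $h$ and all switches, of the uniform measure of kernels whose polynomial for that switch is incompatible with $h$. We claim that
$$\psi(B_0)\to0\quad\text{as }B_0\to\infty.\tag{11}$$
Fix $h$ and a switch. At each of the finitely many roots of $h$, the value of $h'$ is a polynomial in the kernel that equals one at the uniform kernel. Hence almost every $h'$ is coprime to $h$, and Bézout's identity makes it compatible for large $B_0$. The measure of incompatible kernels therefore decreases to zero. It is upper semicontinuous in $h$ by Fatou's lemma, and $h$ ranges over a compact set. Dini's theorem gives (11).

**Boxes and cells** Put $\rho_0=\varepsilon/(4\Lambda2^S)$. Cover the range of $(\ell,u,\sigma)$ by $n_0$ disjoint half-open *boxes* of side $\rho_0$. A regular arm has at most one edge in each box. Divide each box into $M^2$ *cells* of side $\rho=\rho_0/M$ in the coordinates $(\ell,\sigma)$.

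Call a cell *heavy* if it contains at least $\mu N$ edges, where $\mu=\varepsilon/(n_0M^2)$. Call it *covered* if its box contains a heavy cell displaced from it by $(i\rho,-i\rho)$ for some $i\ge2$.

Each antidiagonal has at most two heavy uncovered cells, so each box has at most $4M$. By (10), with high probability every cell contains at most $2\Phi J\rho^2N/\delta^2$ edges. Choose $M\ge2$ so that $8n_0\Phi J\rho_0^2/(M\delta^2)\le\varepsilon$. Cells that are not heavy contain at most $\varepsilon N$ edges in total. Hence uncovered cells contain at most $2\varepsilon N$ edges.

**Strips** Divide each cell into half-open *strips* of width
$$\tau=\rho\big/\lceil2\Lambda\rho/(\alpha\mu)\rceil\le\alpha\mu/(2\Lambda)$$
in the slope coordinate. Their number $Q$ is at most $C/\alpha$, and $Q\tau$ does not depend on $\alpha$. By (11), we can choose $B_0$, independently of $\alpha$, so that $\Phi J\psi(B_0)\tau/\delta\le\varepsilon/(2Q)$. Set $m=\lceil\varepsilon N/Q\rceil\ge c\alpha N$.

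Condition on one arm, and fix one of its switches and a strip. By (10), the expected number of other arms with an incompatible edge in that strip is at most $\varepsilon N/(2Q)$. By Chernoff's inequality and a union bound, all these numbers are less than $m$ with high probability. Every pairwise incompatible set of edges in a strip then has at most $m$ members.

Call an edge *supported* if the other edges of its strip with no larger slope contain $m$ disjoint compatible pairs. Take the unsupported edge of largest slope in a strip. A maximal matching among the other edges with no larger slope covers at most $2m-2$ of them and leaves at most $m$. So each strip has at most $3m$ unsupported edges, for a total of at most $3mQ\le4\varepsilon N$.

An edge is *good* if it is supported and its cell is covered. With high probability, all but $6\varepsilon N$ edges are good. This event involves neither $w$ nor $b$.

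### C.3 Proof of Theorem 3.2(a)

The next lemma shows that one arm inside a good edge forces many others to randomize.

**Lemma C.2 (Aversion Forces Randomization).** Let $w$ be $\alpha$-averse, and consider an optimal solution with $\lambda>0$. Suppose arm $n$ has a good edge $(\ell,u,\sigma)$ with $v_n\in[\ell+2\rho_0,u-2\rho_0]$. Then every other edge $(\ell',u',\sigma')$ in its strip with $\sigma'\le\sigma$ belongs to an arm whose level lies in $[\ell'+\rho,u'-\rho]$.

**Proof.** By (8), $\omega_n\sigma=\lambda$. By (3), if $v_i<v_j$ and $k$ levels lie strictly between them, then
$$\omega_j\le e^{-\alpha(1+k)/N}\omega_i.\tag{12}$$

First consider any edge $(\ell',u',\sigma')$ of an arm $j\ne n$ in the same box, with $\sigma'\le\sigma$. We have $\ell'<v_n<u'-\rho_0$. We claim that
$$\ell'\le v_j\le v_n.\tag{13}$$
If $v_j>v_n$, then (12) gives $\omega_j\sigma'<\lambda$, contradicting (8). If $v_j<\ell'$, then $\omega_j\ge\omega_n$. The preceding edge of arm $j$ has upper level $\ell'$ and slope greater than $\sigma'+1/\Lambda>\sigma$. This again contradicts (8).

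Now let the edge be in the same strip, and suppose $v_j<\ell'+\rho$. Then $v_j<v_n$, so $\omega_j>0$ and $\omega_j\sigma'\le\lambda$.

Take an edge $(\ell'',u'',\sigma'')$, of an arm $i$, in a heavy cell that covers this cell. It satisfies $\ell''>\ell'+\rho$ and $\sigma''<\sigma'$. By (13), $v_i\ge\ell''>v_j$. Therefore $\omega_i\sigma''<\omega_j\sigma'\le\lambda$, and (8) forces $v_i=\ell''<v_n$.

At least $\mu N$ levels thus lie strictly between $v_j$ and $v_n$. By (12), $\omega_j\ge e^{\alpha\mu}\omega_n$, so $\sigma'\le e^{-\alpha\mu}\sigma$. It follows that
$$\sigma-\sigma'\ge\alpha\mu/(2\Lambda)\ge\tau,$$
which is impossible within one strip. $\square$

Call a real budget $b<b_w$ *triggering* if $v(b)$ satisfies the hypothesis of Lemma C.2. Let $A_n$ be the set of frontier consumptions at which arm $n$ does not satisfy it. The contributions to $\sum_n\operatorname{Leb}(A_n)$ are at most:

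- $2\varepsilon N$ from irregular arms;
- $6\varepsilon N$ from edges that are not good;
- $4\rho_0\Lambda2^SN=\varepsilon N$ from the ends of good edges.

By (9), non-triggering budgets have measure at most $9\varepsilon N$. So for all but $9\varepsilon N$ integers $1\le b<b_w$, the interval $(b-1,b)$ contains a triggering budget $b'$.

At $b'$, Lemma C.2 gives $m$ disjoint compatible pairs of arms whose levels are at least $\rho$ from the ends of their edges. Moving to $b$ increases consumptions by at most one in total. At most $2\Lambda/\rho$ regular arms therefore change level by more than $\rho/2$. At least $m'=m-\lceil2\Lambda/\rho\rceil\ge c\alpha N$ pairs remain at distance at least $\rho/2$ from the ends.

Each arm in these pairs randomizes in one state, with both designated masses at least $\rho\delta/2$. For each of $m'$ such pairs $(i,j)$, take compatibility polynomials $f_i,f_j$ and set
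$$F_i=\frac{q_i\beta_if_i}{m'(f_ih_i+f_jh_j)},\qquad F_j=\frac{q_j\beta_jf_j}{m'(f_ih_i+f_jh_j)}.$$
A Neumann series gives $\|(f_ih_i+f_jh_j)^{-1}\|\le2$, so $\|F_i\|,\|F_j\|\le C/m'$. By (7), $F_iG_i+F_jG_j=1/m'$. The solution is therefore $(m',C)$-flexible, and Theorem 4.2 gives the stated error. Suitable pairs can be found by maximum matching among the arms at distance at least $\rho/2$ from the ends of an edge.

For $b\ge b_w+\varepsilon N$, an optimal solution at $b_w$ remains optimal and has slack at least $\varepsilon N$. The simulated arms of Appendix B.3 give error $CNe^{-cN}$. Only $b=0$ and at most $\varepsilon N+1$ further budgets remain. $\square$

### C.4 A General Lower Bound

This subsection applies to both random models. Fix an arm, a price vector $\theta$ and a deterministic policy $\varphi$. Let $g,H$ be the gain and bias of $\varphi$ for the reward $r_n-d\theta$. For $a\ne\varphi(s)$, define the *margin*
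$$\Delta^\varphi(s,a;\theta)=g+H(s)-r_n(s,a)+d(a)\cdot\theta-\sum_{s'}p_n(s'\mid s,a)H(s').$$
Stationarity gives, for every $y\in Y_n$,
$$g-y(r_n-d\theta)=\sum_{s,\ a\ne\varphi(s)}y(s,a)\Delta^\varphi(s,a;\theta).\tag{14}$$
Thus $\varphi$ is optimal exactly when its margins are nonnegative, and uniquely optimal when they are positive. Each margin is $C$-Lipschitz in $\theta$ and has coefficient $-1$ on $r_n(s,a)$.

Fix a constant $\Lambda'\ge1$. Call an arm *stable at $\theta$* if one policy $\varphi_n$ has all margins at least $\alpha$ at every $\theta'$ with $\|\theta'-\theta\|_\infty\le2\Lambda'\alpha$.

**Lemma C.3 (Few Unstable Arms).** With high probability, at every $\theta\in[0,\Lambda']^K$, all but $C_1\alpha N$ arms are stable, for a constant $C_1$.

**Proof.** Use a grid of mesh $\alpha$. If all margins of all policies exceed a sufficiently large multiple of $\alpha$ in absolute value at the nearest grid point, then the policy optimal there witnesses stability. By the density bound on $r_n(s,a)$, an arm violates this condition with probability at most $C\alpha$. Apply Chernoff's inequality and a union bound over the grid. $\square$

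For $\alpha$-mild weights, $N\omega_n\in[e^{-\alpha},e^\alpha]$. If $\theta=N\lambda\in[0,\Lambda']^K$, every effective price vector $\lambda/\omega_n$ is therefore within $2\Lambda'\alpha$ of $\theta$.

**Lemma C.4 (Unavoidable Loss).** Assume the event of Lemma C.3. Let $w$ be $\alpha$-mild, with $\theta=N\lambda\in[0,\Lambda']^K$ and $\theta_k\ge1/\Lambda'$. Suppose that for at least $\mu'N$ stable arms, $\varphi_n$ uses one unit of resource $k$ on a nonempty proper subset of states and none elsewhere. If $\mu'>0$ is constant and $\alpha_0$ is small enough, then $\mathrm{Gap}_w(b)\ge c\alpha^2e^{-C\alpha^2N}$ for $\alpha\le\alpha_0$.

**Proof.** Take a feasible policy and a limit point $\bar y$ of its time-averaged laws. Let $g_n$ be the optimal gain of arm $n$ at prices $\lambda/\omega_n$. By (2), $\mathrm{REL}_w(b)=\lambda\cdot b+\sum_n\omega_ng_n$. The policy's loss relative to (1) is therefore at least
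$$\lambda\cdot\Big(b-\sum_n\bar y_nd\Big)+\sum_n\omega_n\big(g_n-\bar y_n(r_n-d\lambda/\omega_n)\big).$$
All terms are nonnegative. Let $U_t$ be the unused amount of resource $k$, and let $O_t$ count stable arms that deviate from $\varphi_n$. By (14), the loss is at least
$$\frac{c\alpha}{N}\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[U_t+O_t].\tag{15}$$

Let $Z_t$ be the demand for resource $k$ prescribed by the policies $\varphi_n$ of the stable arms. Then
$$|Z_t-b_k|\le U_t+DO_t+DC_1\alpha N.$$
For $t\ge1$, condition on the past and on the current states of all arms except the $n'\ge\mu'N$ arms in the hypothesis. Then $Z_t$ is a constant plus $n'$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$.

Put $L=(DC_1+1)\alpha N$. Shift every parameter by $\nu=(L+\sqrt N)/n'\le C\alpha$, in the direction that moves the mean away from $b_k$. This is possible when $\alpha_0$ is small. Under the shifted law $\mathbb Q$, Chebyshev's inequality gives $\mathbb Q(|Z_t-b_k|\ge L)\ge3/4$. Also
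$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le(1+2\nu^2/\delta)^{n'}\le e^{C\alpha^2N}.$$
By Cauchy–Schwarz, $\mathbb P(|Z_t-b_k|\ge L)\ge\frac9{16}e^{-C\alpha^2N}$. On this event, $U_t+DO_t\ge\alpha N$. Substituting in (15) completes the proof. $\square$

### C.5 Proof of Theorem 3.2(b)

Since $S\ge2$, each edge of a regular arm has a nonconstant policy at one of its ends. Choose such an end. Its policy is optimal at all prices in $[\sigma-1/\Lambda,\sigma]$ if it is the upper end, and in $[\sigma,\sigma+1/\Lambda]$ if it is the lower end.

Group the edges by the type of chosen end and by slope intervals of length $1/\Lambda$. Each group contains at most one edge per arm. Let $\mu''$ be $\varepsilon$ divided by the number of groups. In each group, discard the $\lceil\mu''N\rceil$ largest slopes for upper ends, or smallest slopes for lower ends. Discard smaller groups entirely. At the slope of any retained edge, at least $\mu''N$ arms have a nonconstant optimal policy.

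Let $E$ be the union of $[\sigma e^{-\alpha},\sigma e^\alpha]$ over retained slopes. If $N\lambda(b)\notin E$, then by (8) no arm is strictly inside a retained edge. By (9), these budgets have measure at most $3\varepsilon N+C$.

The set $E$ has at most $C/\alpha$ components. The multiplier $\lambda(b)$ is nonincreasing, being a supergradient of the concave function $\mathrm{REL}_w$. These budgets thus form at most $C/\alpha\le C\sqrt N$ intervals, and include at most $4\varepsilon N$ integers.

For every other $b\in(0,b_w)$, take $\Lambda'=e\Lambda$. Then $\theta=N\lambda(b)$ lies in $[1/\Lambda',\Lambda']$ and within $2\Lambda'\alpha$ of a retained slope. For small $\alpha_0$, at least $\mu''N-C_1\alpha N\ge\mu''N/2$ stable arms have a nonconstant policy. Lemma C.4 applies. $\square$

### C.6 Proof of Theorem 3.5

We first record a bound. For $\omega_n\ge0$ and $\lambda\ge0$, the optimal bias $H$ for the reward $\omega_nr_n-d\lambda$ satisfies
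$$\operatorname{sp}(H)\le\omega_n\operatorname{sp}(r_n)/\delta.\tag{16}$$
Indeed, use the optimality equation at a maximizer of $H$ and the idle action at a minimizer. Any two transition rows overlap by at least $\delta$, so $\operatorname{sp}(H)\le\omega_n\operatorname{sp}(r_n)+(1-\delta)\operatorname{sp}(H)$. In particular, no optimal solution uses an action whose effective cost exceeds $(1+1/\delta)\operatorname{sp}(r_n)$.

**Simple arms** Fix a state $s^*$. Call an arm *$k$-simple* if, at all nonnegative prices, its optimal solutions use only idle actions and $(s^*,a_k)$. On these actions its value is $\ell+\sigma x$, where the consumption $x$ ranges over $[0,\bar x]$ with $\bar x\ge\delta$.

Restrict the idle rewards outside $s^*$ to $[0,1]$. The map $(r(s^*,0),r(s^*,a_k))\mapsto(\ell,\sigma)$ is affine and triangular, with bounded coefficients and diagonal entries in $[\delta,1]$. A compact range of $(\ell,\sigma)$ thus corresponds to bounded rewards. By (16), applied to the restricted action set, the arm is $k$-simple once all remaining rewards are below a sufficiently negative constant. Hence, for any measurable subset $A$ of a fixed compact range,
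$$\mathbb P\big(\text{the arm is }k\text{-simple and }(\ell,\sigma)\in A\big)\ge c\operatorname{Leb}(A).\tag{17}$$

**Effective prices** Choose an integer $\Lambda$ so that, with high probability, fewer than $\varepsilon N/(2D)$ arms have a reward outside $(-\Lambda,\Lambda)$. Call the other arms *typical*. Choose a mesh $\rho\le\varepsilon\delta/8$ with $1/\rho$ an integer. With high probability, each open grid interval in $[-\Lambda-1,\Lambda+1]$ contains all the rewards, and hence the levels, of at least $\mu N$ arms, for a constant $\mu>0$.

For a resource with $\lambda_k>0$, define $\Pi(v)=\lambda_k/w_{\#\{n:\,v_n\le v\}}$ for $v\ge-\Lambda$. By (3),
$$v_n\le v\ \Rightarrow\ \lambda_k/\omega_n\le\Pi(v),\qquad v_n>v\ \Rightarrow\ \lambda_k/\omega_n\ge\Pi(v).\tag{18}$$
Put $\Lambda_1=2\Lambda(1+1/\delta)$. We have $\Pi(-\Lambda)\le\Lambda_1$. Otherwise no typical arm would use resource $k$, and its budget would be slack. If $k$ is scarce, then also $\Pi(\Lambda)\ge\varepsilon$.

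**Part (a)** For scarce $k$, choose a grid point $v\in[-\Lambda,\Lambda]$ with $\Pi(v)\le\Lambda_1$ and $\Pi(v+\rho)\ge\varepsilon$. Aversion gives $\Pi(v+\rho)\ge e^{\alpha\mu}\Pi(v)$. The set
$$\big(\Pi(v),\Pi(v+\rho)\big)\cap[\varepsilon/2,2\Lambda_1]$$
therefore contains an interval $I$ from a fixed grid of mesh $c\alpha$.

Consider the $k$-simple arms with
$$\sigma\in I,\qquad\ell+\sigma\delta/4\le v,\qquad\ell+3\sigma\delta/4\ge v+\rho.$$
For each $\sigma$, the permitted values of $\ell$ form an interval of length at least $\rho$. There are at most $C/\alpha$ possible triples $(k,v,I)$. By (17) and Chernoff's inequality, with high probability each triple has at least $2m$ such arms, for some $m\ge c\alpha N$.

Each such arm has consumption $x\in[\delta/4,3\delta/4]$. If $x<\delta/4$, optimality and (18) would give $\sigma\le\lambda_k/\omega_n\le\Pi(v)$. If $x>3\delta/4$, they would give $\sigma\ge\lambda_k/\omega_n\ge\Pi(v+\rho)$.

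These arms are thus pivots with designated masses at least $\delta/4$. Their lower policy always idles, so $G_n^-=\mathbf e_k$. Take $F_n=\beta_n\mathbf e_k^\top/(2m)$ for $2m$ of them. For abundant resources, do the same with the simulated arms of Appendix B.3, taking $\beta_n=1$. By (7), $\sum_nF_nG_n=I_K$, and Theorem 4.2 applies. With high probability all reward spans are at most $N$, which gives the bound on the gap.

**Part (b)** Mildness and the bounds on $\Pi$ give $N\lambda_j\le e\Lambda_1$ for every $j$, and $N\lambda_k\ge\varepsilon/e$ for a scarce $k$. Take $\Lambda'=\max\{e\Lambda_1,e/\varepsilon\}$. By (17), with high probability at least $cN$ arms are $k$-simple with $\sigma\in[4\Lambda',5\Lambda']$. At prices $N\lambda$, they use resource $k$ exactly in state $s^*$. For small $\alpha_0$, at least half of them are stable, and Lemma C.4 applies. $\square$

### C.7 Proofs of the Corollaries

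**Corollary 3.3.** The weights in claim 1 are both $\alpha$-averse and $\alpha$-mild. When $\alpha^2N$ exceeds a large multiple of $\log N$, the prefactors in Theorem 3.2 are absorbed in the exponents. The lower bound in claim 2 is Theorem 3.2(b) with $\alpha=N^{-1/2}$.

For its upper bound, solve (1) with weights proportional to $e^{-\alpha n/N}$, where $\alpha=C\sqrt{\log N/N}$ makes the implementation error at most $1/N$. All positive weight vectors have the same $b_w$. Outside the exceptional budgets of Appendices C.3 and C.5, put $\theta=N\lambda\le\Lambda'$. Weak duality and $\sum_ny_nd=b$ give
$$\mathrm{REL}_{\mathbf 1/N}(b)-\frac1N\sum_nv_n\le\frac1N\sum_n\Big(\max_{y'\in Y_n}y'(r_n-\theta d)-y_n(r_n-\theta d)\Big).$$
Each $y_n$ is optimal at a price within $C\alpha$ of $\theta$. The summand is therefore zero for stable arms and at most $C\alpha$ for the other $C_1\alpha N$ arms. The right side is at most $C\alpha^2$. $\square$

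**Corollary 3.4.** Let $\eta$ be the implementation error. Our policy gives arm $n$ discounted value at least $(v_n-\eta)/(1-\gamma)-1/\delta$.

Let $g_n,H_n$ be the optimal gain and bias for $\omega_nr_n-\lambda d$. Summing the optimality inequalities with weights $\gamma^t$ bounds the expected discounted sum of this reward by $g_n/(1-\gamma)+\operatorname{sp}(H_n)$, under any policy. Sum over $n$ and use feasibility, (2) and (16). The GGF of the discounted values of any feasible policy is at most $\mathrm{REL}_w(b)/(1-\gamma)+1/\delta$. $\square$

### C.8 Extension to Additive Welfare Functions

The implementability statement of Theorem 3.2(a) also holds for the objective $\sum_nU(v_n)$, when $U'>0$ and $-U''/U'\ge\alpha$ on $(0,1]$. This includes Nash welfare and the $\alpha$-fair utilities.

Such an objective is concave and modular, and frontier levels are almost surely positive. Lemma C.1 therefore applies, and (8) holds with $\omega_n=U'(v_n)$. Lemma C.2 used (12) only for strict monotonicity of $\omega$ and for the inequality $\omega_j\ge e^{\alpha\mu}\omega_n$. The first is immediate. The second holds because, at that step of the proof, $v_n-v_j\ge2\rho_0-2\rho\ge\rho_0\ge\mu$. The rest of the argument is unchanged.
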